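# Detecting Linear Regions in Random ReLU-Type Networks: Sharp Sample-Size Exponents for Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (NeurIPS 2026) proposed comparing the numbers of linear regions of networks by counting the linear patterns found by random inputs. We determine how many inputs this takes. Consider a fully connected network of fixed depth, width $n$ and input dimension at least $n$, whose parameters are independent with even densities. We show that Gaussian sampling needs $n^{(\theta-o(1))n}$ inputs before the expected number of detected regions reaches a constant fraction of the expected number of regions. Here $\theta=1/2$ for leaky ReLU with two hidden layers, $\theta=1$ for leaky ReLU with three or more, and $\theta=1/\sqrt3$ for ReLU with two. These networks have only $2^{O(n)}$ regions. Under Gaussian initialization, the bound holds for every input distribution chosen independently of the network, and it is attained when the input dimension is at least $2n$. The lower bound comes from a deterministic theorem on the sizes of the cells of a simple hyperplane arrangement. We also construct two architectures that the method ranks incorrectly even with superexponentially many samples.

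## 1 Introduction

A network activated by ReLU or leaky ReLU computes a piecewise linear function, and the number of its linear regions is a standard measure of its complexity. Counting these regions is hard in the worst case [Wan22, SHR25]. Recently, Wang [Wan26] proved that distinct non-constant regions of a generic network carry distinct affine functions, called linear patterns. This leads to a Monte-Carlo method: draw $S$ inputs and record the number $D_S$ of distinct non-constant linear patterns among them.

Wang observes that the method misses regions of small probability. It is calibrated in [Wan26] on networks with four neurons, where tuning the input variance and increasing $S$ brings $D_S$ close to the true count. This leaves open how far the method can be pushed on larger networks. One might hope that, with a good input distribution, polynomially many samples per region suffice. We show that they do not, and we find the correct exponents.

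**Theorem 1.1.** *Let $\mathcal N_{n\times l}$ be a fully connected network with input dimension $M\ge n$, output dimension $1$, and a fixed number $l$ of hidden layers of width $n$. Suppose its weights and biases are independent and have even densities. Let $E(\mathcal N_{n\times l})$ be its expected number of linear regions, and set*

$$\theta=\begin{cases}1/2&\text{for leaky ReLU and } l=2,\\ 1&\text{for leaky ReLU and } l\ge3,\\ 1/\sqrt3&\text{for ReLU and } l=2.\end{cases}$$

*Fix the negative slope and $\varepsilon>0$. Draw $S$ independent inputs, independently of the network, and let $n\to\infty$.*

1. *If $S\le n^{(\theta-\varepsilon)n}$, then $\mathbb E D_S/E(\mathcal N_{n\times l})\to0$, uniformly over all nondegenerate Gaussian input distributions. If the first-layer weights are i.i.d. Gaussian, this holds uniformly over all input distributions.*
2. *Suppose that $M\ge2n$, that all parameters are Gaussian with variance a fixed multiple of $1/\text{fan-in}$, and that the inputs are standard Gaussian. If $S\ge n^{(\theta+\varepsilon)n}$, then $\mathbb E D_S/E(\mathcal N_{n\times l})\to1$.*

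Theorem 1.1 is a special case of Theorem 3.4. Part 1 makes the same assumption on the parameters as [Wan26], so it covers the PyTorch initialization used there. The networks have at most $2^{nl}$ regions, so the required sample size exceeds every fixed power of the number of regions.

Our contributions are the following.

- A deterministic bound on cell sizes (Theorem 3.3). In every simple arrangement of between $(2+c)d$ and $Bd$ hyperplanes in $\mathbb R^d$, with $c,B>0$ fixed, all but a vanishing fraction of the cells have Gaussian measure at most $d^{-(1-o(1))d}$.
- Sample-size lower bounds for networks with proportional widths, matched under Gaussian initialization when $M\ge 2n_1$ (Theorem 3.4). With two hidden layers, the exponent jumps at $n_2=n_1$ for leaky ReLU and at $n_2=n_1/2$ for ReLU.
- A pair of architectures whose Monte-Carlo comparison is wrong by a superpolynomial factor (Example 3.5).

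### 1.1 Comparison with related works

The closest work is [Wan26]. It expresses $\mathbb E D_S$ through the masses of the regions, but does not estimate those masses. Hanin and Rolnick [HR19] bound the expected number of regions per unit volume, which does not say how unevenly the volume is shared. The hardness results of [Wan22, SHR25] concern worst-case networks and general algorithms. Our bound concerns random networks and sampling, and needs no complexity assumption.

For $N$ independent isotropic hyperplanes in $\mathbb R^d$, the threshold $N=2d$ is classical [Wen62, Cov65]. Replica calculations [Gar88, EW96] indicate that the most numerous cells stop having exponential size at this threshold. Godland, Kabluchko and Thäle [GKT22] study high-dimensional phase transitions for the expected intrinsic volumes of such random cones. Baccelli and O'Reilly [BO19] study mean volumes and inradii of high-dimensional Poisson cells. All these works use independent hyperplanes. The hyperplanes of a deep network are dependent, and we allow arbitrary even densities. Theorem 3.3 handles both difficulties by assuming no randomness in the arrangement.

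Two of our devices are adapted from earlier work. The sign changes in Lemma 2.1 go back to Wendel [Wen62], and also underlie [Wan26, Lemma A.1]. Labelling cells by the face onto which a point projects is an idea found in [KS11, Kab23].

### 1.2 Limitations

The depth is fixed, the widths are proportional to $n$, and ReLU is treated only with two hidden layers. For deeper leaky networks, every hidden layer except the last must be at least as wide as the first. The upper bound is proved only for Gaussian initialization and $M\ge2n$.

Our theorems compare expectations, as the experiments of [Wan26] do. For two-layer leaky networks the number of regions is almost surely constant [Wan26, Theorem 3.7, Part 2b], so there they also hold in probability. The results are asymptotic, and they do not conflict with using $D_S$ to measure complexity on a given data distribution.

## 2 Preliminaries and notations

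### 2.1 The basics

A network has input dimension $n_0=M$, hidden widths $n_1,\dots,n_l$, and one affine output. Its pre-activations are
$$z_1=W_1x+b_1,\qquad z_t=W_t\,a(z_{t-1})+b_t,$$
where $a(u)=\max(u,\alpha u)$. ReLU is the case $\alpha=0$, and leaky ReLU is the case $0<\alpha<1$.

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\Phi(N,d)=\sum_{i=0}^d\binom Ni$. The letters $c,C$ denote positive constants that do not depend on the dimension and may change between occurrences. The symbols $\asymp$ and $\gtrsim$ hide such constants.

A distribution is *elliptical* with center $x_0$ if it is the law of $x_0+Au$, with $A$ invertible and $u$ rotation invariant. Nondegenerate Gaussians and their scale mixtures about a common mean are examples. A surjective affine image of an elliptical distribution is elliptical, because a surjective matrix is an invertible matrix times one with orthonormal rows.

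Affine functions $f_1,\dots,f_N$ on $\mathbb R^d$, with $N\ge d$, form a *simple arrangement* if any $d+1$ of $1,f_1,\dots,f_N$ are linearly independent. Its *cells* are the nonempty sets $\{s_if_i>0\ \forall i\}$ with $s_i=\pm1$. There are exactly $\Phi(N,d)$ cells.

### 2.2 Activation regions and detected linear patterns

A *pattern* $s$ assigns a sign to each hidden neuron. Let $R_s$ be the open set of inputs whose pre-activations have these signs. The nonempty $R_s$ are the *activation regions*. A *linear region* is the closure of a maximal connected open set on which the network is affine.

We use [Wan26, Theorem 3.3, Part 1, and its proof]. For almost all parameters, the non-constant activation regions are the non-constant linear regions, up to boundaries, and they carry distinct affine functions. For leaky ReLU every region is non-constant. For ReLU, $R_s$ is non-constant exactly when every hidden layer has a positive sign.

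Inputs independent of the parameters almost surely avoid the boundaries, since the biases have densities. Hence $D_S$ is the number of non-constant activation regions that contain a sample.

### 2.3 The arrangements formed by frozen layers

Assume $M\ge n_1=n$, so that $x\mapsto z_1$ is onto for generic parameters. To each pattern $s$ we attach a *frozen arrangement* $\mathcal A_s$ in a space $\mathbb R^d$. It consists of the $N=d+n_2+\dots+n_l$ coordinates of
$$z_1(v)=v,\qquad z_t(v)=W_t\Delta_{t-1}z_{t-1}(v)+b_t\quad(2\le t\le l).\tag{1}$$

- For leaky ReLU, $d=n$. The matrix $\Delta_t$ is diagonal, with entry $1$ where $s$ is positive and $\alpha$ where $s$ is negative.
- For ReLU with $l=2$, the vector $v$ consists of the $d$ first-layer coordinates where $s$ is positive. We keep only the corresponding columns of $W_2$, and $\Delta_1=I$.

A *lift* of a cell $Z$ is the set of inputs for which $v\in Z$ and the other $n-d$ first-layer coordinates have prescribed signs. Each cell has $2^{n-d}$ lifts, all nonempty.

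**Lemma 2.1.** *Let the parameters be independent with even densities, and let $M\ge n$. Suppose either that $\alpha>0$ and $n_t\ge n$ for $t<l$, or that $\alpha=0$ and $l=2$. Then each $\mathcal A_s$ is almost surely simple. For every nonnegative measurable function $\varphi$ of open polyhedra with $\varphi(\emptyset)=0$,*
$$\mathbb E\sum_s\varphi(R_s)=2^{-(n_1+\dots+n_l)}\sum_s\mathbb E\sum_{Z\text{ cell of }\mathcal A_s}\ \sum_{Z'\text{ lift of }Z}\varphi(Z').\tag{2}$$

*Proof.* Simplicity is the nonvanishing of finitely many polynomials in the parameters, so one example suffices. Take any simple arrangement whose first $d$ functions are the coordinates, and distribute its functions among the layers. Every layer but the last has at least $d$ functions, which together with $1$ span all affine functions. So suitable $W_t,b_t$ realize this arrangement.

Now fix $s$, and let $z^s$ be the pre-activations of the linear network in which each neuron has the slope prescribed by $s$. By induction on the layers, $R_s=\{s_iz_i^s>0\ \forall i\}$. For diagonal sign matrices $O_t$, with $O_0=I$, the substitution
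$$W_t\mapsto O_tW_tO_{t-1},\qquad b_t\mapsto O_tb_t\tag{3}$$
preserves the law of the parameters and replaces $z^s_t$ by $O_tz_t^s$. Hence $R_s$ has the same law as $\{e_iz_i^s>0\ \forall i\}$ for every sign vector $e$. The nonempty sets of this form are the lifts. Averaging over $e$ gives (2). ∎

Taking $\varphi=1$ on nonempty sets, the expected number of activation regions is $\sum_dw_d$. For leaky ReLU the only term is $w_n=\Phi(n_1+\dots+n_l,n)$. For ReLU,
$$w_d=\binom nd2^{-d}\,\Phi(d+n_2,d),$$
in agreement with [Wan26]. In the ReLU case the constant patterns contribute at most $1+2^{-n_2}\sum_d w_d$, since the proof above applies to each $s$ separately. So in both cases, as the widths grow,
$$E(\mathcal N)\sim\mathbb E\,\#\{\text{non-constant regions}\}\sim\sum_dw_d.\tag{4}$$

## 3 Theoretical results

The statements below use two sets of conditions.

**Notation-Condition 3.1.** *Fix $\alpha$, $l\ge2$ and $\beta_2,\dots,\beta_l>0$, with $\beta_t\ge1$ for $t<l$. For ReLU, require $l=2$. The network $\mathcal N$ has widths $n_1=n$ and $n_t=\lfloor\beta_tn\rfloor$, and input dimension $M\ge n$. Its parameters are independent with even densities, which may depend on $n$. Put $\beta=\beta_2+\dots+\beta_l$, and let $\theta$ be given by*

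$$\theta_{\rm leaky}=\begin{cases}0,&\beta<1,\\ 1/2,&\beta=1,\\ 1,&\beta>1,\end{cases}\qquad
\theta_{\rm ReLU}=\begin{cases}0,&\beta<1/2,\\ 1/4,&\beta=1/2,\\ \dfrac{1-\beta+\sqrt{(1-\beta)^2+12\beta}}6,&\beta>1/2.\end{cases}$$

**Notation-Condition 3.2.** *The input dimension satisfies $M\ge2n_1$. The weights and biases of layer $t$ are independent $N(0,\tau^2/n_{t-1})$. The inputs are independent $N(0,\sigma^2I)$, independent of the network. The constants $\tau,\sigma>0$ are fixed.*

### 3.1 Sizes of the cells of an arrangement

**Theorem 3.3.** *Fix $B$ and $\varepsilon>0$. Consider a simple arrangement of $N$ hyperplanes in $\mathbb R^d$, with $3d/2\le N\le Bd$. Let $\mu$ be an elliptical distribution whose center lies on none of them. As $d\to\infty$, the following hold uniformly in the arrangement and in $\mu$.*

1. *Uniformly in the integer $j\ge1$, the number of cells with $\mu(Z)>(j/d)^d\,d^{\varepsilon d}$ is at most*
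$$2\Phi(N+1,d-j)+o(\Phi(N,d)).$$
2. *If $N\ge(2+c)d$ for a fixed $c>0$, all but $o(\Phi(N,d))$ cells have $\mu(Z)\le d^{-(1-\varepsilon)d}$. If $N=2d+O(\sqrt d)$, all but $o(\Phi(N,d))$ cells have $\mu(Z)\le d^{-(1/2-\varepsilon)d}$.*
3. *If $N=3d$ and $6/\sqrt d\le\rho\le1$, at most $1+Ce^{-\rho^2d/64}\Phi(N,d)$ cells have $\mu(Z)\ge\rho^d$.*

The proof is in Section A.2. We label each cell injectively by a set $J$ of constraints, and most labels have size close to $d$. Two effects then each contribute a factor of about $\sqrt{j/d}$ per dimension. First, the cell is thin in a fixed random direction, and this bounds a positive combination of its slacks on $J$. Second, most sets $J$ are badly conditioned, whatever the arrangement. Proposition A.4 shows that neither exponent in Part 2 can be increased.

### 3.2 Sample size with respect to network structures

**Theorem 3.4.** *Assume Notation-Condition 3.1.*

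1. *Suppose $\theta>0$ and fix $\varepsilon>0$. Draw $S\le n^{(\theta-\varepsilon)n}$ inputs independently of the network, though not necessarily of each other. Let $\mu$ be the average of their distributions. Assume that $\mu$ is elliptical, or that the entries of $W_1$ are i.i.d. Gaussian. Then*
$$\mathbb ED_S=o(E(\mathcal N)),$$
*uniformly in $M$, the parameter densities and the sampling scheme.*
2. *Assume also Notation-Condition 3.2. For every $\eta>0$ there is $C$ such that, for all large $n$ and all $S\ge(Cn^\theta)^n$,*
$$\mathbb ED_S\ge(1-\eta)E(\mathcal N).$$

For Gaussian first-layer weights, Part 1 includes deterministic designs such as grids and quasi-Monte-Carlo point sets.

The proof is in Section A.2. Part 1 combines Lemma 2.1 with Theorem 3.3. For Part 2, we find in the closure of most cells a point at which every layer has pre-activations of average size at least a constant. A rank-one change in each layer then moves this point into the interior. The largest such change that barely affects the Gaussian law determines the exponent.

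### 3.3 Consequences for the Monte-Carlo approach

For a generic network with $R$ activation regions, one can list all regions by adding the neurons one at a time and testing both signs. This takes at most $2(n_1+\dots+n_l)R=2^{O(n)}$ linear programs. So when $\theta>0$, exact enumeration is asymptotically cheaper than detecting even one percent of the regions by sampling.

A comparison might still succeed if both networks were undercounted by similar factors. The next example shows that they need not be.

**Example 3.5.** Let $L=\exp(n^{1/4})$, $k=\lfloor\log_2(\Phi(3n,n)/L)\rfloor$ and $M=6n$. Let $\mathcal N_1$ be a leaky ReLU network with widths $(n,2n)$, and let $\mathcal N_2$ be a leaky ReLU network with one hidden layer of width $k$. Assume Notation-Condition 3.2 for both.

Almost surely, $\mathcal N_1$ has at least $L$ times as many linear regions as $\mathcal N_2$. However, there is a constant $C$ such that, with probability tending to $1$,
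$$D_S(\mathcal N_2)\ge L\cdot D_S(\mathcal N_1)\qquad\text{for all } C^n\le S\le n^{n/4}.$$
This is verified at the end of Section A.2.

## A Appendix

### A.1 Standard tools

Besides elementary binomial, hypergeometric and chi-square estimates, we use the following results.

- **(T1) Matrix Chernoff bound** [Tro12]. Let $Y_1,\dots,Y_q$ be independent positive semidefinite matrices of order at most $d$, with mean $I$ and norm at most $R$. Then $\mathbb P(\lambda_{\min}(\sum Y_i)\le q/2)\le d\,e^{-q/(8R)}$.
- **(T2) Urysohn's inequality** [Pis89]. If a convex body $K\subset\mathbb R^d$ has at least the volume of a ball of radius $\rho$, then $\mathbb E\max_{x\in K}\langle g,x\rangle\ge\rho\,\mathbb E|g|$ for $g\sim\gamma$.
- **(T3) Singular values** [DS01]. With probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $m\times k$ matrix, $k\le m$, are within $\sqrt k+u$ of $\sqrt m$.
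- **(T4) Kashin's theorem** [Pis89]. For each $c>0$ there is $c'>0$ with the following property. With probability at least $1-e^{-c'm}$, a uniformly random subspace of $\mathbb R^m$ of given dimension at most $(1-c)m$ satisfies $\|y\|_1\ge c'\sqrt m\,|y|$ for all its vectors $y$.
- **(T5) Šidák's inequality** [Sid67]. For centered jointly Gaussian variables, $\mathbb P(|\xi_i|<u_i\ \forall i)\ge\prod_i\mathbb P(|\xi_i|<u_i)$.

### A.2 Proofs of the theoretical results

We first normalize the setting of Theorem 3.3. After an affine change of coordinates, $\mu$ is rotation invariant. Rescale the functions so that $f_i(x)=1+\langle a_i,x\rangle$, and put $a_0=0$. Simplicity means that any $d+1$ of the points $a_0,\dots,a_N$ are affinely independent.

For a cell $Z$ with signs $s_1,\dots,s_N$, put $s_0=1$ and
$$K_Z=\{x:\text{ for some }t\in\mathbb R,\ s_i(t+\langle a_i,x\rangle)\ge0\text{ for all }0\le i\le N\}.$$
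This is a polyhedral cone containing $Z$. By rotation invariance,
$$\mu(Z)\le\gamma(K_Z)\quad\text{unless }0\in Z.\tag{5}$$

A *label* is a set $J\subset\{0,\dots,N\}$ with $1\le|J|\le d+1$. Let $V_J$ be the span of the differences $a_i-a_{i'}$ for $i,i'\in J$. Every $g\in\mathbb R^d$ decomposes uniquely as
$$g=g_J^\perp+\sum_{i\in J}\lambda_ia_i,\qquad g_J^\perp\perp V_J,\qquad\sum_{i\in J}\lambda_i=0.$$
We write $\lambda_i=\lambda_i(J,g)$.

For $|J|\ge2$, let $h_i$ be the distance from $a_i$ to the affine hull of the other points of $J$. The functional $\lambda_i(J,\cdot)$ is the linear part of the $i$-th barycentric coordinate, so its norm is $1/h_i$. Thus $h_i\lambda_i$ is standard normal when $g\sim\gamma$. Call $g$ *regular* if all these $\lambda_i$ are nonzero, as is the case almost surely.

**Lemma A.1.** *For regular $g$, there is an injection $Z\mapsto J(Z,g)$ from cells to labels such that $s_i\lambda_i(J,g)\le0$ for all $i\in J=J(Z,g)$.*

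*Proof.* Choose small offsets $\zeta_0,\dots,\zeta_N$ such that no $d+2$ of the equations $t+\langle a_i,x\rangle=\zeta_i$ have a common solution. For each cell, the polyhedron
$$\{(x,t):s_i(t+\langle a_i,x\rangle-\zeta_i)\ge0\ \forall i\}$$
is nonempty when $\zeta$ is small. Minimize $|x-g|$ on it, and among the minimizers take the least $t$. This is possible because the projection of a polyhedron is closed and $t\ge\zeta_0$. Let $J$ be the set of tight constraints, which is a label.

The optimality conditions give $g-x=\sum_J\lambda_i'a_i$, with $\sum_J\lambda'_i=0$ and $s_i\lambda_i'\le0$. The tight equations determine the projection of $x$ to $V_J$, and this projection is $O(|\zeta|)$. Hence $J$ determines $(x,t)$, and $\lambda'_i=\lambda_i(J,g)+O(|\zeta|)$.

The point $(x,t)$ determines $s_i$ for $i\notin J$. If $|J|\ge2$, regularity gives $s_i=-\operatorname{sign}\lambda_i(J,g)$ on $J$ for small $\zeta$. If $J=\{i\}$, then $\lambda_i=0$, and $s_i=1$ by the minimality of $t$. So $J$ determines $Z$. ∎

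Let $J=J(Z,g)$ and $J'=J(Z,-g)$. Take $x\in K_Z$ with a corresponding $t$, and put $u_i=t+\langle a_i,x\rangle$. Then
$$0\le\sum_{i\in J}|\lambda_i||u_i|=-\sum_{i\in J}\lambda_iu_i=\langle g_J^\perp,x\rangle-\langle g,x\rangle.$$
Applying this to both $g$ and $-g$ gives
$$\langle g,x\rangle\le|g_J^\perp||x|,\qquad\sum_{i\in J}|\lambda_i||u_i|\le\big(|g_J^\perp|+|g_{J'}^\perp|\big)|x|.\tag{6}$$

**Lemma A.2.** *Let $e_1,\dots,e_m$ be unit vectors in a space of dimension $q+r\le d$, where $32\log d\le q<m$. Suppose any $q$ of them are independent. Choose a uniformly random $q$-set $F$ of indices, and a uniformly random $i\notin F$. Then*
$$\mathbb E\operatorname{dist}\big(e_i,\operatorname{span}(e_F)\big)^2\le\frac m{m-q}\Big(\frac{32\,r\log d}q+\frac1d\Big).$$

*Proof.* Put $\Sigma=\frac1m\sum_i e_ie_i^\top$ and $\kappa=32\log d/q\le1$. Generate $F$ by drawing $q$ indices with replacement and completing them at random to a $q$-set. For each drawn vector $e$, the matrix
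$$(\Sigma+\kappa I)^{-1/2}(ee^\top+\kappa I)(\Sigma+\kappa I)^{-1/2}$$
has mean $I$ and norm at most $2/\kappa$. By (T1), with probability at least $1-1/d$, the average $\hat\Sigma$ of the drawn $ee^\top$ satisfies $\hat\Sigma+\kappa I\succeq\frac12(\Sigma+\kappa I)$.

On this event, every unit vector $\nu$ orthogonal to $\operatorname{span}(e_F)$ has $\nu^\top\Sigma\nu\le\kappa$. Summing over an orthonormal basis of the orthogonal complement, the squared distance averaged over all $m$ vectors is at most $r\kappa$. Off the event it is at most $1$. Restricting the average to $i\notin F$ multiplies it by $m/(m-q)$. ∎

**Proof of Theorem 3.3.**

*Part 1.* It suffices to prove the claim with $11\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. We may assume $j\le\varepsilon d$, since otherwise the threshold exceeds $1$ for large $d$.

Given an ordering of a label $J$, let $\delta_i$ be the distance from $a_i$ to the affine hull of its predecessors. Call $i_0\in J$ a *root* if some ordering that starts with $i_0$ satisfies
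$$h_i\le d^\varepsilon\sqrt{j/d}\;\delta_i\tag{7}$$
for all but $3\varepsilon d$ of the indices $i\ne i_0$. Fix one such ordering for each root. Call $J$ *good* for $g$ if $|J|\ge d+1-j$ and:

- (a) $|g_J^\perp|\le d^\varepsilon\sqrt j$;
- (b) $h_i|\lambda_i|\ge d^{-\varepsilon}$ for all but $\varepsilon d$ indices;
- (c) all but $\varepsilon d$ elements of $J$ are roots.

These conditions are the same for $g$ and $-g$.

*Most large labels are good.* Fix $k$ with $d+1-j\le k\le d+1$. For a fixed label of size $k$ and $g\sim\gamma$, we have $\mathbb E|g_J^\perp|^2\le j$ and $\mathbb P(h_i|\lambda_i|<d^{-\varepsilon})\le d^{-\varepsilon}$. By Markov's inequality, (a) and (b) fail with probability $o(1)$.

For (c), take a uniformly random sequence $i_0,\dots,i_{k-1}$ of distinct indices. Fix a position $p\ge1$ with $q:=k-1-p\ge\varepsilon d$, and condition on $i_0,\dots,i_{p-1}$. For each remaining index $i$, project $a_i-a_{i_0}$ onto the orthogonal complement of $V_{\{i_0,\dots,i_{p-1}\}}$, and normalize the result to a unit vector $e_i$. Then
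$$h_{i_p}/\delta_{i_p}=\operatorname{dist}\big(e_{i_p},\operatorname{span}(e_{i_{p+1}},\dots,e_{i_{k-1}})\big).$$
Lemma A.2 applies with $r=d+2-k\le2j$ and $m=N+1-p$. Here $m/(m-q)\le N/(N-d)\le3$. So $\mathbb E(h_{i_p}/\delta_{i_p})^2=O(j\log d/d)$, and (7) fails at position $p$ with probability $O(d^{-2\varepsilon}\log d)$.

At most $\varepsilon d+1$ positions have $q<\varepsilon d$. By Markov's inequality, $i_0$ is therefore a root with probability $1-o(1)$. A second use of Markov's inequality shows that (c) holds for all but an $o(1)$ fraction of the labels of size $k$.

There are at most $\Phi(N+1,d+1)\le(B+2)\Phi(N,d)$ labels. We can thus fix a regular $g$ for which at most $\Phi(N+1,d-j)+o(\Phi(N,d))$ labels are not good. By Lemma A.1 and (5), it remains to bound $\gamma(K_Z)$ when $J=J(Z,g)$ and $J(Z,-g)$ are both good.

*Cells with good labels are small.* Let $x\in K_Z$ with $|x|\le2\sqrt d$. By (6) and (a),
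$$\sum_{i\in J}|\lambda_i||u_i|\le4d^\varepsilon\sqrt{jd}.$$
So at most $\varepsilon d$ terms exceed $(4/\varepsilon)d^\varepsilon\sqrt{j/d}$. Let $i_0$ be a root minimizing $|u_{i_0}|$. Discard these large terms, $i_0$ itself, the non-roots, the exceptions in (b), and the exceptions to (7) for the root $i_0$. At least $d-j-6\varepsilon d\ge(1-7\varepsilon)d$ indices remain. Each of them satisfies
$$|\langle a_i-a_{i_0},x\rangle|=|u_i-u_{i_0}|\le2|u_i|\le\rho_0\,\delta_i,\qquad\rho_0:=\frac8\varepsilon\,d^{3\varepsilon}\,\frac jd.\tag{8}$$

Now fix a root and a set of at least $(1-7\varepsilon)d$ other indices, and let $x\sim\gamma$. Given the variables that precede it in the ordering, $\langle a_i-a_{i_0},x\rangle$ is Gaussian with standard deviation at least $\delta_i$. So (8) holds on the whole set with probability at most $\min(1,\rho_0)^{(1-7\varepsilon)d}$.

There are at most $(d+1)2^d$ choices of root and set. Since $K_Z$ is a cone, its part with $|x|\le2\sqrt d$ carries at least $3/4$ of its measure. For large $d$ we conclude that
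$$\gamma(K_Z)\le\tfrac43(d+1)2^d(8/\varepsilon)^d\,d^{3\varepsilon d}(j/d)^{(1-7\varepsilon)d}\le(j/d)^d\,d^{11\varepsilon d}.$$

*Part 2.* If $N\ge(2+c)d$, then $\binom{N+1}{k-1}\le(1+c)^{-1}\binom{N+1}k$ for $k\le d$. Hence $\Phi(N+1,d-j)\le2(1+c)^{-j}\Phi(N,d)$, and we take $j=\lceil\log d\rceil$.

If $N=2d+O(\sqrt d)$, then $\Phi(N,d)\gtrsim2^N$ by the central limit theorem. We take $j=\lceil\sqrt d\log d\rceil$, for which $\Phi(N+1,d-j)=o(2^N)$. In both cases, apply Part 1 with $\varepsilon/2$.

*Part 3.* Suppose $\gamma(K_Z)\ge\rho^d$, and put $H_Z(g)=\max\{\langle g,x\rangle:x\in K_Z,\ |x|\le1\}$. By (T2), $\mathbb EH_Z\ge\rho\sqrt d/2$. The function $H_Z$ is $1$-Lipschitz, so its variance is at most $1$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives $\mathbb P(H_Z\ge\rho\sqrt d/4)\ge1/2$.

By (6), $H_Z(g)\le|g^\perp_{J(Z,g)}|$. Since the labelling is injective, the number of such cells is at most
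$$2\sum_{i=0}^d\binom{3d+1}{d+1-i}\,\mathbb P\big(\chi_i^2\ge\rho^2d/16\big)\le6\,\Phi(3d,d)\sum_{i\ge0}\Big(\frac23\Big)^i2^{i/2}e^{-\rho^2d/64}.$$
Here we used $\mathbb Ee^{\chi_i^2/4}=2^{i/2}$. The series converges, and (5) finishes the proof. ∎

We turn to networks. A frozen arrangement with $d\asymp N\asymp n$ is assigned a scale $j_*$ in each of the following regimes.

| Regime | Condition | $j_*$ |
|---|---|---|
| subcritical | $N\le(2-c)d$ | $n$ |
| critical | $N=2d+O(\sqrt d)$ | $\sqrt n$ |
| supercritical | $N\ge(2+c)d$ | $1$ |

**Lemma A.3.** *Assume Notation-Condition 3.1 and fix $\eta>0$. For large $n$, a fraction at least $1-\eta$ of $\sum_d w_d$ is carried by values of $d$, which we call typical, with the following properties. They satisfy $d\asymp n$, they all lie in one of the three regimes, and*
$$(n/j_*)^d=n^{\theta n}e^{o(n)}.$$

*Proof.* For leaky ReLU, $d=n$ and the claim is immediate.

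For ReLU with $\beta\le1/2$, write $w_d=2^{n_2}\binom nd\,\mathbb P(\mathrm{Bin}(d+n_2,\frac12)\le d)$. The last factor is at most $1$, and it is at least $1/2$ when $d\ge n/2$. So the normalized weights are at most four times the $\mathrm{Bin}(n,\frac12)$ probabilities, and we may take $|d-n/2|\le C\sqrt n$. This range is subcritical for $\beta<1/2$ and critical for $\beta=1/2$.

For $\beta>1/2$, Stirling's formula gives $\log w_d=nf(d/n)+O(\log n)$, where
$$f'(x)=\log\frac{1-x}{2x}+\log\max\Big(2,1+\frac\beta x\Big).$$
This derivative decreases with slope at most $-4$, and it is negative on $[\beta,1)$. Its zero therefore lies below $\beta$ and solves $(1-x)(x+\beta)=2x^2$, which gives $x=\theta$. Thus $f(x)\le f(\theta)-2(x-\theta)^2$, and we may take $|d-\theta n|\le n^{2/3}$. This range is supercritical because $\theta<\beta$. ∎

**Proposition A.4.** *Consider the arrangement (1), with $l\ge2$ fixed and layer sizes $m_1=d,m_2,\dots,m_l\asymp n$, in one of the three regimes. Assume that:*

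- *$m_t\ge d$ for $t<l$;*
- *the diagonal entries of the $\Delta_t$ are deterministic and lie in $[c,1]$;*
- *the matrices $X_t=[W_t,b_t]$ are independent, each with i.i.d. centered Gaussian entries of variance $\asymp1/n$.*

*For every $\eta>0$ there is $C$ such that, for large $n$, the expected fraction of cells satisfying*
$$\operatorname{vol}\big(Z\cap\{|v|\le C\sqrt n\}\big)\ge\big(j_*/(Cn)\big)^d$$
*is at least $1-\eta$.*

*Proof.* Constants may depend on $\eta$. In the critical and supercritical regimes, call an event *likely* if its failure probability can be made an arbitrarily small constant by the choice of constants. In the subcritical regime, call it likely if its failure probability is at most $e^{-cn}$.

Call $v$ an *anchor* if $|v|\le C\sqrt n$ and $\|z_t(v)\|_1\ge cn$ for every $t$.

*Step 1: the closure of a uniformly random cell is likely to contain an anchor.*

Let $g\sim\gamma$ be independent of the parameters, and put $T=\sqrt{n/j_*}$. For a set $J$ of at most $d$ hyperplanes, let $F_J$ be their intersection, and let $p_J$ be the projection of $Tg$ onto $F_J$.

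The point of $\bar Z$ nearest to $Tg$ is $p_J$, where $J$ is its set of tight constraints. Almost surely $J$ determines $Z$. Indeed, the signs outside $J$ are read from $p_J$, and those on $J$ from the Lagrange multipliers, which are nonzero. There are $\Phi(N,d)$ sets $J$, so this correspondence is a bijection. It suffices to show that $p_J$ is likely to be an anchor for uniformly random $J$.

Put $j=d-|J|$, and let $J_t$ be the part of $J$ in layer $t$. It is likely that
$$j+1\asymp j_*,\qquad cn\le|J_t|\le\tfrac23m_t\quad\text{for all }t.$$
The first assertion follows from Hoeffding's inequality, the central limit theorem, and the geometric decay of binomial coefficients in the three regimes respectively. The second then follows from hypergeometric concentration. Fix such a $J$.

Pass to homogeneous coordinates $\hat v=(v,v_0)$, with all biases multiplied by $v_0$. Put $y_t=(\Delta_tz_t,v_0)$, so that $z_t=X_ty_{t-1}$. Let $L_t$ be the subspace on which the coordinates in $J_1,\dots,J_t$ vanish. Its dimension is
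$$k_t=d+1-|J_1|-\dots-|J_t|.$$
Thus $k_t\asymp n$ for $t<l$, and $k_l=j+1$.

We claim that, with probability $1-e^{-cn}$,
$$|y_t|\asymp|\hat v|\ \text{ on }L_t\quad(t<l),\qquad\|z_t\|_1\gtrsim\sqrt n\,|\hat v|\ \text{ on }L_t\quad(1<t<l).\tag{9}$$
For $t=1$ this is clear. For $t\ge2$, condition on the earlier layers. The rows of $X_t$ indexed by $J_t$ cut out a uniformly random subspace $y_{t-1}(L_t)$ of $y_{t-1}(L_{t-1})$. The other rows act on this subspace as an independent Gaussian matrix of size $(m_t-|J_t|)\times k_t$. If $t<l$, its rows outnumber its columns by at least $|J_1|-1\gtrsim n$. By (T3), its singular values are $\asymp1$. Its image is a uniformly random subspace, so (T4) applies to it. This proves (9) by induction.

The space $y_1(L_1)$ is a coordinate subspace, and $y_1(L_2)$ is a uniformly random subspace of it with codimension $|J_2|\gtrsim n$. So (T4) also gives, with probability $1-e^{-cn}$,
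$$\|v\|_1+|v_0|\gtrsim\sqrt n\,|\hat v|\quad\text{on }L_2.\tag{10}$$

Next, let $r_t$ be the norm of the functional $v_0$ on $L_t$, so that $r_1=1$. Equip $L_{t-1}$ with the inner product pulled back by $y_{t-1}$, which is equivalent to the standard one by (9). In this inner product, restriction to $L_t$ multiplies the squared norm of $v_0$ by a $\mathrm{Beta}(k_t/2,|J_t|/2)$ variable. That variable is likely to be $\asymp k_t/n$. It is therefore likely that
$$1+\operatorname{dist}(0,F_J)^2=r_l^{-2}\asymp n/j_*.$$

Given the parameters, $|p_J|^2$ is distributed as $\operatorname{dist}(0,F_J)^2+T^2\chi_j^2$. Both terms are likely to be $O(n)$. The first is likely to be $\asymp n$ in the supercritical regime, and the second in the other two. So it is likely that $|p_J|\asymp\sqrt n$.

Applying (9) and (10) to $(p_J,1)$ gives $\|z_t(p_J)\|_1\gtrsim n$ for $t<l$. Finally, the rows of $X_l$ outside $J_l$ are independent of $p_J$ and of the earlier layers. They supply at least $m_l/3$ independent centered Gaussian coordinates of $z_l(p_J)$, each of variance $\asymp1$. So it is likely that $\|z_l(p_J)\|_1\gtrsim n$. This completes Step 1.

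Let $Q=\{v:z_t(v)>0\ \forall t\}$ and $\pi=\mathbb P(Q\ne\emptyset)$. The sign changes (3), together with $v\mapsto O_1v$, carry any sign class to $Q$. They preserve anchors, and volumes inside centered balls. Hence $\pi=2^{-N}\Phi(N,d)$, and the expected fractions of cells in question equal the corresponding probabilities for $Q$, given $Q\neq\emptyset$.

We always have $\pi\ge2^{-N}$. Moreover, $\pi\ge c$ in the critical regime and $\pi\ge1-e^{-cn}$ in the subcritical regime. Let $\mathsf A$ be the event that $\bar Q$ contains an anchor. By Step 1, $\mathbb P(\mathsf A)\ge(1-\eta/4)\pi$. In the subcritical regime, $\mathbb P(\mathsf A^c)\le e^{-cn}$.

*Step 2: moving the anchor into the interior.*

For small $r>0$, put $G_t=I+\frac r{m_t}\mathbf 1\mathbf 1^\top$. Define an invertible linear map $\Psi$ of the parameters by
$$W_t'=G_tW_t\Delta_{t-1}G_{t-1}^{-1}\Delta_{t-1}^{-1},\qquad b_t'=G_tb_t.$$
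By induction, $z_t'(G_1v)=G_tz_t(v)$. If $v\in\bar Q$ is an anchor, every coordinate of $G_tz_t(v)$ is at least $r\|z_t(v)\|_1/m_t\ge cr$. So for all parameters in $\Psi(\mathsf A)$,
$$\text{some }v'\text{ with }|v'|\le C\sqrt n\text{ has all }N\text{ functions at least }cr.\tag{11}$$

We now compare the probabilities of $\mathsf A$ and $\Psi(\mathsf A)$. On each layer, $\Psi$ has the form $X_t\mapsto G_tX_tH_t$, where $G_t-I$ and $H_t-I$ have rank one and norm $O(r)$. In standardized Gaussian coordinates, $\Psi^\top\Psi-I$ therefore has $O(n)$ nonzero eigenvalues $\nu_i$, each $O(r)$. A change of variables gives, for every event $\mathsf B$,
$$\mathbb P(\Psi(\mathsf B))=\mathbb E[1_{\mathsf B}\,e^\Lambda],\qquad\Lambda=\tfrac12\sum_i\big(\log(1+\nu_i)-\nu_i\xi_i^2\big),$$
with independent standard normal $\xi_i$.

The variable $\Lambda$ has mean $O(r^2n)$ and variance $O(r^2n)$. Also $|\Lambda|\le Crn$ outside an event of probability $e^{-n}2^{-N}$. Hence
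$$\mathbb P(\Psi(\mathsf B))\ge\mathbb P(\mathsf B)-C(r^2n+r\sqrt n),\tag{12}$$
$$\mathbb P(\Psi(\mathsf B))\ge e^{-Crn}\big(\mathbb P(\mathsf B)-e^{-n}2^{-N}\big).\tag{13}$$
The same bounds hold for $\Psi^{-1}$.

Take $r=c_0j_*/n$ with a sufficiently small constant $c_0$.

- In the supercritical regime, apply (13) to $\mathsf A$.
- In the critical regime, apply (12) to $\mathsf A$.
- In the subcritical regime, apply (13) for $\Psi^{-1}$ to $\Psi(\mathsf A^c)$. This gives $\mathbb P(\Psi(\mathsf A^c))\le e^{Crn}e^{-cn}+e^{-n}=o(1)$.

In each case, (11) holds with probability at least $(1-\eta/2)\pi$.

*Step 3: from a margin to a volume.*

By (T3), outside an event of probability $e^{-n}2^{-N}$, all the $W_t$ have bounded norm. The gradients of all $N$ functions then have norm at most some constant $C_1$.

Let $\varrho=cr\le1$ be the margin in (11). Let $U$ be the set of displacements that change every function by less than $\varrho$. By (T5), $U$ has probability at least $2^{-N}$ under $N(0,(\varrho/C_1)^2I)$. The density of this distribution is at most $(C_1/\varrho)^d$, so
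$$\operatorname{vol}U\ge2^{-N}(\varrho/C_1)^d\ge\big(j_*/(Cn)\big)^d.$$
The first-layer constraints give $|u|\le\sqrt d$ on $U$, and $v'+U\subset Q$. This proves the proposition. ∎

**Proof of Theorem 3.4.**

*Part 1.* A union bound over the samples gives
$$\mathbb ED_S\le\mathbb E\sum_s\min\big(1,S\mu(R_s)\big).\tag{14}$$
Suppose first that $W_1$ has i.i.d. Gaussian entries. Then the right side is unchanged when $\mu$ is rotated. It is also concave in $\mu$. Replacing $\mu$ by its average over all rotations therefore cannot decrease it. So in both cases we may assume that $\mu$ is elliptical.

Apply (2) to (14). For each $s$, the distribution $\mu'$ of $v$ is elliptical. Its center almost surely lies on no hyperplane of $\mathcal A_s$, since the biases have densities. Every lift of a cell $Z$ has $\mu$-measure at most $\mu'(Z)$.

Since $\theta>0$, the typical values of $d$ are critical or supercritical. For these values, Theorem 3.3, Part 2 and Lemma A.3 show that all but an $o(1)$ fraction of the cells satisfy
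$$S\mu'(Z)\le n^{(\theta-\varepsilon)n}\,(j_*/n)^d\,n^{\varepsilon n/2}=n^{-\varepsilon n/2}e^{o(n)}=o(1).$$
The other values of $d$ contribute at most $\eta\sum_d w_d$. Thus $\mathbb ED_S\le(\eta+o(1))\sum_d w_d$ for every $\eta>0$, and (4) gives the claim. None of these estimates depends on $M$, $\mu$ or the parameter densities.

*Part 2.* Since $M\ge2n$, (T3) shows that, with probability $1-o(1)$, the singular values of $W_1$ lie in $[\tau/4,2\tau]$. Also $|b_1|\le\tau$ with probability $1-o(1)$. On this event, for each fixed $C_2$,
$$\text{the density of }z_1\text{ is at least }e^{-Cn}\text{ on the ball of radius }C_2\sqrt n.\tag{15}$$
The event depends only on the first layer, so it is independent of the frozen arrangements.

Let $d$ be typical, and let $Z$ satisfy the conclusion of Proposition A.4. In the coordinates $z_1$, each lift of $Z$ contains the product of $Z\cap\{|v|\le C\sqrt n\}$ with an open unit cube that has a corner at the origin. By (15) and Lemma A.3, the lift has input probability at least $p=C^{-n}n^{-\theta n}$.

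By (2), the expected number of activation regions of probability at least $p$ is at least $(1-3\eta)\sum_d w_d$. By (4), the constant regions are negligible. If $S\ge n/p$, each of the remaining regions contains a sample with probability at least $1-e^{-n}$. Replacing $\eta$ by $\eta/4$ and enlarging $C$ finishes the proof. ∎

**Verification of Example 3.5.** By [Wan26, Theorem 3.7, Part 2b], $\mathcal N_1$ almost surely has $R=\Phi(3n,n)$ regions. The network $\mathcal N_2$ has $2^k$ regions, and $R/(2L)<2^k\le R/L$.

For large $n$ we have $n\le k\le3n$, so $M\ge2k$ and (15) applies to $\mathcal N_2$. In the coordinates $z_1$, its regions are the orthants, each of which contains a unit cube at the origin. So with probability $1-o(1)$, every region has input probability at least $e^{-Cn}$. For a large enough constant $C$, a sample of size $C^n$ then finds all $2^k$ regions with probability $1-o(1)$.

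For $\mathcal N_1$, take $S=\lfloor n^{n/4}\rfloor$ and $\rho=n^{-1/4}/e$, so that $S\rho^n\le e^{-n}$. By (14), (2) and Theorem 3.3, Part 3,
$$\mathbb ED_S(\mathcal N_1)\le1+R\big(e^{-n}+Ce^{-c\sqrt n}\big)=o(R/L^2).$$
Markov's inequality gives $D_S(\mathcal N_1)\le2^k/L$ with probability $1-o(1)$. Both counts are nondecreasing as samples are added, so the conclusion holds on the whole range of $S$. ∎
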